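\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vh}{\hat{\mathbf{V}}_d}
\newcommand{\hp}{\hat{h}_{PCA}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{High-Dimensional Smoothed Entropy Estimation:\\ An Elementary Proof via Reconstruction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Greenewald, Kingsbury and Yu for estimating $h(X+Z)$, with $X\in\R^D$ sub-Gaussian and $Z\sim\mathcal{N}(0,\sigma^2I_D)$, after reduction to $d$ dimensions by principal component analysis (PCA). The original proof imports Wasserstein continuity of entropy, a perturbation theorem for eigenspaces, and the convergence rate of the plug-in estimator. We dispense with the first two, and derive the third in a few lines from the convexity of $t\log t$. The conclusion is also stronger. With $2n$ samples and unexplained variance $L$, the error is at most $5L/(2\sigma^2)+c^{d+2}/\sqrt{n}$ for an explicit $c$, whatever the ambient dimension and the eigenvalue gap.
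\end{abstract}

\section{Introduction}
This paper concerns the estimation of the smoothed entropy
\[
h_\sigma(X)=h(X+Z),\quad Z\sim\mathcal{N}(0,\sigma^2I_D),
\]
from samples of a random vector $X\in\R^D$ that is independent of $Z$. The quantity arises when one measures mutual information across Gaussian channels, for instance between the layers of a noisy neural network \cite{flow}.

Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{ggnp} showed that for sub-Gaussian $X$ the plug-in estimator has error $O(c^Dn^{-1/2})$, and that exponential dependence on $D$ is unavoidable in general. Mena and Niles-Weed \cite{mena} obtained the rate $n^{-1/2}$ for another estimator, using entropic optimal transport. Greenewald, Kingsbury and Yu \cite{gky} then proved that a preliminary PCA step replaces $c^D$ by $c^d$, at a price governed by the variance that PCA leaves unexplained. Butakov \emph{et al.} \cite{butakov} have since bounded the information lost under nonlinear compression, but we know of no second proof of the theorem of \cite{gky}.

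The proof in \cite{gky} rests on three outside results. The eigenspace bounds of Zwald and Blanchard \cite{zb} place the empirical principal subspace near the true one. The Wasserstein continuity theorem of Polyanskiy and Wu \cite{pw} converts that distance into a difference of entropies. Finally, \cite[Theorem 3]{ggnp}, proved there by a maximal coupling and a weighted total variation estimate, controls the estimator in $d$ dimensions.

Our proof uses none of these. The entropy lost by a projection is at most the discarded variance divided by $2\sigma^2$, so there is no need to locate the principal subspace. PCA minimizes the discarded variance on the sample, and passing from the sample to the population takes only a $d\times d$ block of the covariance matrix. The plug-in error is bounded pointwise under the integral sign. From information theory we need just the chain rule, the fact that conditioning reduces entropy, and the Gaussian maximum entropy bound \cite{ct}.

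\section{Smoothed Entropy Estimation via PCA}
We keep the notation of \cite{gky}. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Let $X_1,\dots,X_{2n}$ be independent copies of a centered random vector $X\in\R^D$, and set
\[
\Sigma=\E[XX^T],\qquad \Sigma_n=\frac1n\sum_{i=1}^nX_iX_i^T.
\]
Write $\lambda_1\ge\dots\ge\lambda_D$ for the eigenvalues of $\Sigma$. Fix $1\le d<D$, and let the columns of the $D\times d$ matrix $\Vh$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $\Sigma_n$, with ties broken by any measurable rule. The projection onto the discarded directions is
\[
Q=I_D-\Vh\Vh^T.
\]
We use only the least squares property of PCA: among orthogonal projections of rank $D-d$, the matrix $Q$ minimizes $\sum_{i=1}^n\|QX_i\|^2$.

The second half of the sample is projected to $U_i=\Vh^TX_{n+i}$. With $\phi$ the density of $\mathcal{N}(0,\sigma^2I_d)$, the estimator of \cite{gky} is
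\begin{equation}\label{eq:est}
\hp=h(q_n)+\frac{D-d}{2}\log(2\pi e\sigma^2),
\end{equation}
where $q_n(y)=\frac1n\sum_{i=1}^n\phi(y-U_i)$.

\section{Convergence Rates Without an Eigenvalue Gap}
\begin{definition}[sub-Gaussian Distribution]
A centered random vector $X$ is $K$-sub-Gaussian, where $K>0$, if $\E e^{\alpha^TX}\le e^{K^2\|\alpha\|^2/2}$ for every vector $\alpha$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $X\in\R^D$ be centered and $K$-sub-Gaussian, with $\sum_{j>d}\lambda_j\le L$. Put $c=2\sqrt{1+K^2/\sigma^2}$. Then for all $n\ge1$,
\begin{equation}\label{eq:main}
\E\big|\hp-h(X+Z)\big|\le\frac{5L}{2\sigma^2}+\frac{c^{d+2}}{\sqrt n}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 1]{gky}. That theorem assumes in addition that $\E\|X\|^2\le M$ and that the eigenvalues are distinct. With $\delta_d=\frac12(\lambda_d-\lambda_{d+1})$, it bounds the same error, in nats, by
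\begin{multline}\label{eq:old}
\frac{3\sqrt{D\sigma^2+M}+4\sqrt M}{\sigma^2}\Big(\sqrt L+\frac{2M^{3/2}}{\delta_d\sqrt n}\Big)\\
+O_{\sigma,K}(c^d)\,n^{-1/2}
\end{multline}
for an unspecified constant $c$. To deduce it, observe that $\sum_{j>d}\lambda_j\le\min\{L,M\}\le\sqrt{ML}$, so \eqref{eq:main} holds with $\sqrt{ML}$ in place of $L$. Its first term is then at most $4\sqrt{ML}/\sigma^2$, which is one of the summands in \eqref{eq:old}. Its second term equals $4(1+K^2/\sigma^2)c^dn^{-1/2}$, which is $O_{\sigma,K}(c^d)n^{-1/2}$.

The base $c$ has to depend on $K/\sigma$, in \eqref{eq:old} as well as in \eqref{eq:main}. Appendix \ref{app:base}, which the proof does not need, shows this and lowers our base to within a factor of about $2^{1/4}$ of the best possible.

Theorem \ref{thm:main} also repairs a step in the original argument. The estimate $\E\|\Sigma_n-\Sigma\|_F^2\le4M^2/n$ used there is valid when $\|X\|^2\le M$ almost surely, but it does not follow from the stated hypotheses.\footnote{Let $X$ be standard Gaussian with probability $p$ and zero otherwise. Then $K=1$ and $M=pD$ are admissible, and $n\E\|\Sigma_n-\Sigma\|_F^2=\E\|X\|^4-\|\Sigma\|_F^2\ge(1/p-1)M^2$, which exceeds $4M^2$ for $p<1/5$. A small Gaussian perturbation supplies a density and distinct eigenvalues.} Our proof never estimates the full covariance matrix.

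Appendix \ref{app:proof} proves Theorem \ref{thm:main} in three steps, whose antecedents are as follows. Step (a) bounds the entropy lost by projection. It is a trace form of the maximum entropy comparison that motivates the estimator in \cite[Section II]{gky}, where the upper bound is given for the oracle projection and is not used in the proof. Step (b) bounds the discarded variance. It treats PCA as empirical risk minimization, as do Blanchard, Bousquet and Zwald \cite{bbz} and Rei\ss\ and Wahl \cite{rw}, whose finer bounds need boundedness or moment comparison assumptions that are absent here. The triangle inequality in that step is a standard device in low-rank approximation; see \cite{di} for gap-free bounds of this kind. Step (c) bounds the plug-in error. Like \cite{ggnp}, it integrates a pointwise variance bound against a weight. Here the weight is nonrandom and comes from a scalar inequality for $t\log t$, so no coupling is needed. Related scalar inequalities are familiar from other plug-in analyses, e.g.\ \cite{hjww}.

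\section{Conclusion}
We proved the guarantee of \cite{gky} from textbook facts, including the plug-in rate on which it depends. Measuring the quality of PCA by its reconstruction error shortens the argument, removes $D$, $M$ and $\delta_d$ from the bound, and makes the persistent error linear in $L$.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
\begin{IEEEproof}
Take $(X,Z)$ independent of the samples. Write $\E_X$ for expectation over $X$ alone and $\E_n$ for the average over $X_1,\dots,X_n$. Let $U=\Vh^TX$, and let $R=\E_X\|QX\|^2$ be the discarded variance. All entropies below are finite, since the densities involved are bounded and have finite second moments.

\paragraph{Entropy lost by projection}
Condition on $X_1,\dots,X_n$ and put $m=D-d$. Complete the columns of $\Vh$ to an orthonormal basis, in which $X=(U,U')$ and $Z=(N,N')$. By the chain rule,
\[
h(X+Z)-h(U+N)=h(U'+N'\mid U+N).
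\]
Conditioning further on $X$ shows that the right side is at least $h(N')=\frac m2\log(2\pi e\sigma^2)$. Dropping the conditioning and applying the Gaussian maximum entropy bound shows that it is at most $\frac m2\log(2\pi e(\sigma^2+R/m))$, hence at most $h(N')+R/(2\sigma^2)$. Since $\hp=h(q_n)+h(N')$, we obtain
\begin{equation}\label{eq:a}
\big|\hp-h(X+Z)\big|\le\frac{R}{2\sigma^2}+|h(q_n)-h(q)|,
\end{equation}
where $q(y)=\E_X\phi(y-U)$ is the density of $U+N$.

\paragraph{Variance discarded by empirical PCA}
Use coordinates in which $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$. Write $X=W+Y$, where $W$ keeps the first $d$ coordinates and $Y$ the rest, so that $\E[WY^T]=0$ and $\E\|Y\|^2\le L$. Put $\Delta=\sum_{j,k\le d}|(\Sigma-\Sigma_n)_{jk}|$. Since $\|QW\|^2=W^TQW$ and $|Q_{jk}|\le1$,
\begin{align*}
R&=\E_X\|QW\|^2+\E_X\|QY\|^2\\
&\le\E_n\|QW\|^2+\Delta+L.
\end{align*}
The least squares property gives $\E_n\|QX\|^2\le\E_n\|Y\|^2$, so
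\[
\E_n\|QW\|^2\le2\E_n\|QX\|^2+2\E_n\|QY\|^2\le4\E_n\|Y\|^2.
\]
Each coordinate $\xi$ of $X$ has $\E\xi^4\le24(\sqrt e-1)K^4\le16K^4$, by $t^4/24\le\cosh t-1$ at $t=\xi/K$. By Cauchy--Schwarz, each entry of $\Sigma_n$ therefore has variance at most $16K^4/n$. Thus $\E\Delta\le4d^2K^2/\sqrt n$, and
\begin{equation}\label{eq:b}
\E R\le5L+\frac{4d^2K^2}{\sqrt n}.
\end{equation}

\paragraph{Error of the plug-in estimator}
Condition again on $X_1,\dots,X_n$. Then $U$ is centered and $K$-sub-Gaussian, and the $U_i$ are independent copies of it. Rescaling the data and the noise together changes neither $h(q_n)-h(q)$ nor $K/\sigma$. We may thus assume $2\pi\sigma^2=1$, so that $\phi$, $q$ and $q_n$ take values in $(0,1]$.

For $a,b\in(0,1]$,
\begin{equation}\label{eq:chord}
|a\log a-b\log b|\le|a-b|\max\{1,\log(1/b)\}.
\end{equation}
Indeed, $t\log t$ is convex, so the slope of its chord between $a$ and $b$ is at least that of its chord between $0$ and $b$, which is $\log b$, and at most its derivative at $1$, which is $1$.

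Take $a=q_n(y)$ and $b=q(y)$. Then $a$ is an average of $n$ independent variables in $[0,1]$ with mean $b$, so $\E|a-b|\le\sqrt{b/n}$. The maximum in \eqref{eq:chord} is at most $4b^{-1/4}$. Integrating over $y$ gives
\[
\E|h(q_n)-h(q)|\le\frac4{\sqrt n}\int q(y)^{1/4}\,dy.
\]
To bound $q$, put $s^2=K^2+\sigma^2$ and $\alpha=y/s^2$. Expanding $\|U-y+\sigma^2\alpha\|^2\ge0$ and using sub-Gaussianity,
\begin{align*}
q(y)&=\E e^{-\|U-y\|^2/(2\sigma^2)}\\
&\le\E e^{\alpha^T(U-y)+\sigma^2\|\alpha\|^2/2}\le e^{-\|y\|^2/(2s^2)}.
\end{align*}
Hence $\int q^{1/4}\le(8\pi s^2)^{d/2}=(2s/\sigma)^d=c^d$, and
\begin{equation}\label{eq:c}
\E|h(q_n)-h(q)|\le\frac{4c^d}{\sqrt n}.
\end{equation}

Taking expectations in \eqref{eq:a} and inserting \eqref{eq:b} and \eqref{eq:c}, the error is at most
\begin{equation}\label{eq:total}
\frac{5L}{2\sigma^2}+\frac{2d^2K^2/\sigma^2+4c^d}{\sqrt n}.
\end{equation}
Since $d^2\le2^{d+1}\le2c^d$, the last numerator is at most $4(K^2/\sigma^2+1)c^d=c^{d+2}$.
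\end{IEEEproof}

\section{The Base of the Exponential}\label{app:base}
We show that \eqref{eq:old} holds for every fixed base $c>(1+2K^2/\sigma^2)^{1/4}$ and fails for every $c<(1+K^2/\sigma^2)^{1/4}$. The first range includes the base $e^{3/16}(1/\sqrt2+K/\sigma)^{1/2}$ of the explicit bounds in \cite[Eqs. (8), (10)]{ggnp}, because $e^{3/8}>\sqrt2$.

\paragraph{Upper bound}
In step (c), keep the second moment $v(y)=\E\phi(y-U)^2\le q(y)$, so that $\E|q_n(y)-q(y)|\le\sqrt{v(y)/n}$. The maximum in \eqref{eq:chord} is at most $4d\,v(y)^{-1/(4d)}$. With $\theta=\frac12-\frac1{4d}$, this gives
\[
\E|h(q_n)-h(q)|\le\frac{4d}{\sqrt n}\int v^\theta.
\]
Now $p=2^{d/2}v$ is the density of $S=U+N/\sqrt2$, which is $\tau$-sub-Gaussian for $\tau^2=K^2+\sigma^2/2$. Let $u(y)=\|y\|^2/(2\tau^2)$. The standard linearization by an independent $G\sim\mathcal{N}(0,I_d)$, as in \cite{hkz}, yields
\begin{align*}
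\int pe^{(1-\theta)u}&=\E e^{\sqrt{1-\theta}\,G^TS/\tau}\\
&\le\E e^{(1-\theta)\|G\|^2/2}=\theta^{-d/2}.
\end{align*}
By H\"older's inequality,
\begin{align*}
\int p^\theta&\le\Big(\int pe^{(1-\theta)u}\Big)^{\theta}\Big(\int e^{-\theta u}\Big)^{1-\theta}\\
&\le\theta^{-d/2}(2\pi\tau^2)^{d(1-\theta)/2}.
\end{align*}
Put $\beta=1+2K^2/\sigma^2$, which equals $4\pi\tau^2$ in our normalization. Bernoulli's inequality gives $(2\theta)^d\ge\frac12$, so
\[
\int v^\theta\le(2\theta)^{-d/2}\beta^{d(1-\theta)/2}\le\sqrt2\,\beta^{d/4+1/8}.
\]
We may therefore replace $4c^d$ in \eqref{eq:total} by $6d\,\beta^{d/4+1/8}$. The resulting numerator is $O(c^d)$ for every $c>\beta^{1/4}$, with a constant depending only on $c$ and $K/\sigma$.

\paragraph{Lower bound}
Put $\gamma=1+K^2/\sigma^2$. For large $d$, take $n=\lfloor\gamma^{d/2}/e\rfloor$, $D=d+1$ and $M=DK^2$. Let $X$ be centered Gaussian with distinct positive eigenvalues, and let $\lambda_1,\dots,\lambda_d\uparrow K^2$ and $L=\lambda_{d+1}\downarrow0$. A mixture of $n$ translates of $\phi$ has entropy at most $h(\phi)+\log n$, so $\hp\le h(Z)+\log n$. On the other hand, $h(X+Z)\to h(Z)+\frac d2\log\gamma$. In the limit the error is thus at least $1$, while \eqref{eq:old} becomes $O_{\sigma,K}(d^2+c^d)\gamma^{-d/4}$. Letting $d\to\infty$ forces $c\ge\gamma^{1/4}$.

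\end{document}
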